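\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\title{A threshold for integer locking of the Laplacian spectrum in two densely and randomly interconnected cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Join two cliques of $N$ nodes by directed edges placed uniformly at random, with prescribed densities $\alpha$ and $\beta$ in the two directions, both bounded away from $0$ and $1$. R\u{a}dulescu asked how much the spectrum of this network depends on the placement of the edges. Her simulations showed that the standard deviations of the Laplacian eigenvalues form rippled surfaces over the $(\alpha,\beta)$ square.\\

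\noindent We prove that the mean distance from a Laplacian eigenvalue to the integers tends to zero in probability if and only if $N^{1/4}|\alpha-\beta|\to\infty$. If $|\alpha-\beta|\ge N^{-1/4}\log N$, then with high probability the in-degrees determine every eigenvalue up to $O(N^{-1/4}/|\alpha-\beta|)$. If $|\alpha-\beta|\ge N^{-1/2+\varepsilon}$, we find the limiting eigenvalue distribution around each typical degree. It is uniform on a small disc above the threshold, and uniform on a strip below it. At the threshold it is an explicit periodic law, whose islands merge at an explicit critical value.\\

\noindent When the densities have distinct limits, it follows that the real part of a bulk eigenvalue has bounded variance. This variance oscillates as a function of density, with wavelength asymptotic to $1/N$ and an amplitude that does not decay.
\end{abstract}

\noindent {\bf Keywords:} random directed graph; graph Laplacian; modular network; degree sequence; circular law; spectral transition.

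\section{Introduction}

\subsection{Edge density and edge placement}

A description of a modular network often records how many connections run from one module to another, without recording their endpoints. Such a description is useful to the extent that the behavior of the network is insensitive to the missing information. For the consensus equation $\dot x=-Lx$, the decay rates and frequencies are given by the eigenvalues of the graph Laplacian $L$. One would therefore like to know which features of the wiring these eigenvalues depend on.

R\u{a}dulescu~\cite{R} posed this question for two cliques joined by fixed numbers of directed edges, a model motivated by feedback circuits in the brain (see also~\cite{RVF}). She found that the leading adjacency eigenvalue hardly varies with the placement of the edges. The Laplacian behaved differently: the standard deviations of its eigenvalues rose and fell repeatedly under small changes of the densities. These \emph{ripples} were a numerical observation, and no mechanism was identified.

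\subsection{Spectra of random networks}

\noindent {\bf Adjacency matrices.} For directed block models and related inhomogeneous graphs, the outlying eigenvalues have been located and their fluctuations studied~\cite{CS,HP}. The limiting density of the remaining eigenvalues has also been analyzed~\cite{KR}.\\

\noindent {\bf Laplacian matrices.} For undirected Erd\H{o}s--R\'enyi graphs, the global law~\cite{BDJ}, the bulk statistics~\cite{HL} and the extreme eigenvalues~\cite{CLO} are known. For directed graphs, the closest work to ours is by Bordenave, Caputo and Chafa\"i~\cite{BCC}. They treat a single population with independent edges, and obtain a Gaussian deformation of the circular law. In the dense case their limit describes the spectrum at scale $\sqrt N$, where the integrality of the degrees is invisible. Neri and Metz~\cite{NM} used the cavity method to predict the spectral support for sparse oriented graphs from the degree distribution.

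\subsection{Locking to the integers}

We show that, for two interconnected cliques, the integrality of the degrees can govern the whole spectrum. The reason can be seen from a rough count. The degrees in the two modules differ by about $N|\alpha-\beta|$. Eliminating one module from the eigenvalue equation leaves random couplings of size $N^{-1/2}/|\alpha-\beta|$ between the nodes of the other. About $\sqrt N$ nodes share each typical degree. Their couplings form a random matrix whose spectral radius should be of order
\begin{equation}\label{rho}
\varrho=\frac{1}{N^{1/4}|\alpha-\beta|}\in(0,\infty].
\end{equation}
If $\varrho$ is small, each degree should keep its own island of eigenvalues.

We prove this, and we describe how the islands merge as $\varrho$ grows. For fixed $\alpha\ne\beta$, rewiring with the in-degrees held fixed typically changes $L$ by order $\sqrt N$ in norm, and $L$ is not normal. Yet every eigenvalue moves by only $O(N^{-1/4})$. We do not know of an earlier result that locates the entire Laplacian spectrum of a dense random directed graph with vanishing error.

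Section~\ref{results} states the results. Section~\ref{elim} locates the individual eigenvalues, and Section~\ref{dets} proves the limit laws and the threshold. Section~\ref{disc} discusses their scope. Appendix A proves a determinant estimate, and Appendix B computes the ripples.

\section{Dependence of the Laplacian spectrum on the density gap}\label{results}

Fix $\varepsilon_0>0$. Throughout, $\alpha,\beta\in[\varepsilon_0,1-\varepsilon_0]$ may depend on $N$, and $\alpha N^2,\beta N^2$ are integers. We write $\sigma_\alpha^2=\alpha(1-\alpha)$ and $\sigma_\beta^2=\beta(1-\beta)$. The matrix $J$ is the $N\times N$ matrix of ones, and $\varphi,\Phi$ are the standard normal density and distribution function. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-K})$ for every $K$.

\begin{defn}
Let $A$ and $B$ be independent, uniformly chosen $N\times N$ binary matrices with $\alpha N^2$ and $\beta N^2$ ones. Let $a_i$ and $b_i$ be their row sums, and put $D_a=\diag(a_i)$, $D_b=\diag(b_i)$. The network has adjacency matrix and Laplacian
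$$\begin{pmatrix}J&A\\B&J\end{pmatrix}\qquad\text{and}\qquad L=NI+\begin{pmatrix}D_a-J&-A\\-B&D_b-J\end{pmatrix}.$$
Counting the eigenvalues $\lambda$ of $L$ with algebraic multiplicity, set $\mathfrak d=\frac1{2N}\sum_\lambda\dist(\lambda,\ZZ)$.
\end{defn}

This is the ensemble ${\cal D}^{\alpha,\beta}$ of~\cite{R}. The in-degrees are $N+a_i$ and $N+b_i$.

\begin{thm}\label{threshold}
As $N\to\infty$, $\mathfrak d\to0$ in probability if and only if $N^{1/4}|\alpha-\beta|\to\infty$. If $N^{1/4}|\alpha-\beta|\to0$, and in particular if $\alpha=\beta$, then $\mathfrak d\to\infty$ in probability.
\end{thm}

\subsection{Location of the individual eigenvalues}

Define the symmetric matrices
$$H_a=D_a-(1-\beta)J,\qquad H_b=D_b-(1-\alpha)J.$$
Let $\xi^a_1\le\dots\le\xi^a_{N-1}$ be the eigenvalues of $H_a$ other than the smallest, and define $\xi^b_j$ likewise. Let $a_{(1)}\le\dots\le a_{(N)}$ be the ordered row sums, and let $n_k=\#\{i:a_i=k\}$.

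\begin{lemma}\label{interlace}
The $\xi^a_j$ consist of $n_k-1$ copies of each value $k$ taken by the $a_i$, and one point between any two consecutive such values. In particular $a_{(j)}\le\xi^a_j\le a_{(j+1)}$. The smallest eigenvalue of $H_a$ is at most $z_*=(\alpha+\beta-1)N$.
\end{lemma}

\begin{proof}
Zero-sum vectors supported on $\{i:a_i=k\}$ are eigenvectors for $k$. The other eigenvalues solve $(1-\beta)\sum_i(a_i-\xi)^{-1}=1$, which has one root in each gap and one below $a_{(1)}$. The Rayleigh quotient of a constant vector is $z_*$.
\end{proof}

\begin{thm}\label{match}
Suppose $|\alpha-\beta|\ge N^{-1/4}\log N$. With overwhelming probability, the spectrum of $L$ consists of $0$, a real eigenvalue
\begin{equation}\label{fiedler}
(\alpha+\beta)N-\frac{\alpha(1-\alpha)}{1-\beta}-\frac{\beta(1-\beta)}{1-\alpha}+O(N^{-0.4}),
\end{equation}
and $2N-2$ eigenvalues that can be matched one to one with the numbers $N+\xi^a_j$, $N+\xi^b_j$, with error at most $C\varrho$. The constants depend only on $\varepsilon_0$. In particular, all but $O(\sqrt N\log N)$ eigenvalues lie within $C\varrho$ of an integer.
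\end{thm}

\subsection{Shape and merging of the islands}

For an integer $k$, put
$$x_k=\frac{k-\alpha N}{\sigma_\alpha\sqrt N},\qquad \mu_k=\frac{\sqrt N\,\varphi(x_k)}{\sigma_\alpha},\qquad r_k=\varrho\sqrt{\sigma_\alpha\sigma_\beta^2\,\varphi(x_k)}.$$
The number $\mu_k$ is the typical value of $n_k$.

\begin{defn}
For $r>0$, let $\Omega_r=\{w\in\CC:\sum_{j\in\ZZ}|w-j|^{-2}>r^{-2}\}$. For $w\in\Omega_r$, let $\eta>0$ be such that the numbers $p_j=(|w-j|^2+\eta)^{-1}$ sum to $r^{-2}$. We denote by $\nu_r$ the measure on $\Omega_r$ with density
\begin{equation}\label{density}
\frac1\pi\left(\eta\sum_jp_j^2+\frac{|\sum_j(w-j)p_j^2|^2}{\sum_jp_j^2}\right).
\end{equation}
\end{defn}

\begin{thm}\label{local}
Suppose $|\alpha-\beta|\ge N^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$, and let $k=k(N)$ be such that $x_k$ stays bounded. The following limits hold in probability, against continuous test functions of compact support.
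\begin{enumerate}
\item[(i)] If $r_k\to0$, then $\mu_k^{-1}\sum_\lambda\delta_{(\lambda-N-k)/r_k}$ tends to the uniform probability measure on the unit disc.
\item[(ii)] If $r_k\to r\in(0,\infty)$, then $\mu_k^{-1}\sum_\lambda\delta_{\lambda-N-k}$ tends to $\nu_r$. The support of $\nu_r$ has one bounded component around each integer if $r<1/\pi$, and is connected if $r\ge1/\pi$.
\item[(iii)] If $r_k\to\infty$, then $(\mu_kr_k^2)^{-1}\sum_\lambda\delta_{(\lambda-N-k)/r_k^2}$ tends to the measure of constant density $1/(2\pi)$ on the strip $|\im w|\le\pi$.
\end{enumerate}
The same statements hold with the modules exchanged.
\end{thm}

\noindent {\bf Remark.} Part (i) shows that the order $\varrho$ of the error in Theorem~\ref{match} cannot be improved. If $N^{1/4}|\alpha-\beta|\to c\in(0,\infty)$ and $\sigma_\alpha\to\sigma$, part (ii) shows that the limiting islands are separated at every typical degree exactly when $c^2>\pi^{3/2}\sigma^3/\sqrt2$.

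\subsection{Ripples in the variance}

\begin{corol}\label{ripple}
Suppose $\alpha$ and $\beta$ have distinct limits, and $j/N\to p\in(0,1)$. Order the spectrum by increasing real part. Let $\lambda$ be eigenvalue number $j+2$ if $\alpha<\beta$, and number $N+j+1$ if $\alpha>\beta$. With $x=\Phi^{-1}(j/N)$, put
$$c_N=\alpha N+x\sigma_\alpha\sqrt N+\frac{(1-2\alpha)(x^2-1)}6,\qquad s^2=\lim_{N\to\infty}\sigma_\alpha^2\left(\frac{p(1-p)}{\varphi(x)^2}-1\right).$$
Then $\Var(\re\lambda)={\cal V}(c_N)+o(1)$, where ${\cal V}(c)$ is the variance of the integer nearest to a normal variable with mean $c$ and variance $s^2$. The function ${\cal V}$ has period $1$, and
\begin{equation}\label{amp}
{\cal V}(\tfrac12)-{\cal V}(0)=\sum_{n\ge1\text{ odd}}\left(8s^2+\frac2{\pi^2n^2}\right)e^{-2\pi^2n^2s^2}>0.
\end{equation}
\end{corol}

Increasing $\alpha$ by $1/N$ increases $c_N$ by $1+o(1)$, and so carries the variance through one ripple.

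\section{Estimates by elimination of one module}\label{elim}

\noindent {\bf Notation.} Constants $c,C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. Let $\one$ be the vector of ones, $e=\one/\sqrt N$ and $P=I-ee^T$. Set
$$U=AP,\quad V=BP,\quad W=B-\beta J,\quad u=PD_ae,\quad v=PD_be.$$
Since $e^TWe=0$, we have $e^TW=e^TV$.

A \emph{subset row} is the indicator vector of a uniformly random subset of $\{1,\dots,N\}$ of prescribed size, minus its mean. Given the degrees, the rows of $U$ and $V$ are independent subset rows.

\begin{lemma}\label{chevet}
Let $Z$ have independent subset rows, and let $G$ be a real standard Gaussian matrix of the same size. Then $\E f(Z)\le\E f(\sqrt\pi\,G)$ for every convex $f$. For deterministic $Q,Q'$ and $t\ge1$, with probability at least $1-Ce^{-t^2}$,
$$\|QZQ'\|\le C\left(\|Q\|_\HS\|Q'\|+\|Q\|\|Q'\|_\HS+t\|Q\|\|Q'\|\right).$$
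\end{lemma}

\begin{proof}
We replace one row at a time. By Jensen's inequality, replacing a subset row by the difference of two independent copies can only increase $\E f$. Pair the $+1$ and $-1$ entries of this difference at random. Given the unordered pairs $\{i,j\}$, it equals $\sum\pm(e_i-e_j)$ with independent signs, where the $e_i$ are the coordinate vectors. By Jensen's inequality again, each sign may be replaced by $\sqrt{\pi/2}$ times a standard Gaussian. The resulting Gaussian vector has covariance at most $\pi I$, which proves the first claim.

Apply it to the functions $\exp(\theta\|QZQ'\|)$, $\theta>0$. Chevet's inequality and Gaussian concentration~\cite{LT} give the second claim.
\end{proof}

\begin{lemma}\label{typical}
Each of the following holds with overwhelming probability.
\begin{enumerate}
\item[(a)] All row and column sums of $A$ are within $\sqrt N\log N$ of $\alpha N$. Also $n_k=\mu_k+o(\sqrt N)$ uniformly in $k$, $\|u\|^2=\sigma_\alpha^2N+O(N^{0.6})$, and $\|A-\alpha J\|\le C\sqrt N$. The same holds for $B$.
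\item[(b)] For a given subspace ${\cal K}\subset\CC^N$ of dimension $o(N)$, independent of $B$, we have $\|PWx\|^2=(1+o(1))\sigma_\beta^2N\|x\|^2$ uniformly in $x\in{\cal K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $A,B$ is a matrix of independent Bernoulli entries, conditioned on an event of probability at least $c/N$. Such conditioning preserves overwhelming probability. For independent entries, the claims about sums follow from the local central limit theorem and Bernstein's inequality; note that $\|u\|^2=N^{-1}\sum_i(a_i-\alpha N)^2$.

An $N\times n$ matrix with independent isotropic subgaussian rows has singular values $\sqrt N+O(\sqrt n+t)$, with probability at least $1-2e^{-ct^2}$~\cite[Theorem 5.39]{V}. This gives the norm bounds. Applied on the span of the real and imaginary parts of ${\cal K}$, it gives (b) with $W$ in place of $PW$. Finally, $e^TW=e^TV$ has norm $o(\sqrt N)$ on ${\cal K}$ by Lemma~\ref{chevet}.
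\end{proof}

Let $\tilde D_b$ be the operator $PD_b$ on $e^\perp$. For $z$ outside its (real) spectrum, define
\begin{equation}\label{F}
\Theta=(\tilde D_b-z)^{-1}PW,\qquad \psi^T=e^TW-v^T\Theta,\qquad F(z)=H_a-z+e\psi^T-U\Theta .
\end{equation}
Both $\Theta$ and $\psi$ depend only on $B$ and $z$.

\begin{lemma}\label{reduce}
We have $\det(L-N-z)=-(N+z)\det(\tilde D_b-z)\det F(z)$. On the event of Lemma~\ref{typical}(a), all eigenvalues of $L-N$, except two real ones, lie within $2\sqrt N\log N$ of $\alpha N$ or $\beta N$.
\end{lemma}

\begin{proof}
The vector $(e,e)$ is an eigenvector of $L-N$ for $-N$. Identify the quotient by this vector with $\CC^N\oplus e^\perp$. For $y\in e^\perp$, the image of $(x,y)$ is $((D_a-J)x-Uy,\ D_by-Bx)$. Subtracting $(v^Ty-e^TBx)(e,e)$, we find that the quotient map is
\begin{equation}\label{quot}
\begin{pmatrix}H_a+ee^TW&-U-ev^T\\-PW&\tilde D_b\end{pmatrix}.
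\end{equation}
Taking a Schur complement gives the identity.

The matrix \eqref{quot} is within $C\sqrt N$ of the symmetric matrix $\diag(H_a,\tilde D_b)$. Hence its eigenvalues are within $C\sqrt N$ of the spectrum of that matrix. The smallest eigenvalue of $H_a$ is at distance at least $cN$ from the others. By continuity, exactly one eigenvalue of \eqref{quot} lies near it, and that eigenvalue must be real.
\end{proof}

If $|\alpha-\beta|\ge N^{-1/2+\varepsilon}$ and $|z-\alpha N|=o(N|\alpha-\beta|)$, Lemma~\ref{typical}(a) gives
\begin{equation}\label{Theta}
(\tilde D_b-z)^{-1}=\frac{I+o(1)}{(\beta-\alpha)N},\qquad\|\Theta\|\le C\varrho N^{-1/4}.
\end{equation}
Condition on $B$ and the degrees, and use Lemma~\ref{chevet} with $t=N^{1/4}$. For matrices $Q,Q'$ that depend only on the degrees and $z$, we obtain
\begin{equation}\label{QUQ}
\|QU\Theta Q'\|\le C\varrho N^{-1/4}\left(\|Q\|_\HS\|Q'\|+\|Q\|\|Q'\|_\HS+N^{1/4}\|Q\|\|Q'\|\right)
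\end{equation}
with overwhelming probability. In our applications all matrices are Lipschitz in $z$ with constant $N^C$. A union bound over a net of polynomial size therefore makes these estimates simultaneous in $z$.

\begin{lemma}\label{weights}
Suppose $\varrho\le1$ and $N^{-1}\le d\le1$. Put $\theta=(d^{-1}+\log N)^{1/2}$ and $Q=|H_a-z|^{-1/2}$. With overwhelming probability,
$$\|Qe\|\le C(Nd)^{-1/2},\qquad\|\psi^TQ\|\le CN^{1/4}\theta,\qquad\|QU\Theta Q\|\le C\varrho\,\theta d^{-1/2}$$
for all $z$ with $|z-\alpha N|\le5N^{0.6}$ and $\min_j|z-\xi_j^a|\ge d$.
\end{lemma}

\begin{proof}
We have $\|Q\|\le d^{-1/2}$. Each unit interval contains at most $C\sqrt N$ of the $\xi^a_j$, so $\|Q\|_\HS\le CN^{1/4}\theta$. The third bound now follows from \eqref{QUQ}. The second follows from Lemma~\ref{chevet} applied to $e^TVQ$, together with $\|v^T\Theta\|\le CN^{1/4}$.

For the first, note that $(H_a-z_*)e=u$, and that all $\xi^a_j$ are at distance at least $cN$ from $z_*$. The projection of $e$ on their eigenvectors thus has norm at most $C\|u\|/N\le CN^{-1/2}$. The remaining eigenvalue of $H_a$ is at distance at least $cN$ from $z$.
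\end{proof}

\begin{proof}[Proof of Theorem~\ref{match}]
Here $N^{-1/4}\le\varrho\le1/\log N$. Take $d=C_1\varrho$, where $C_1$ is a large constant. Let ${\cal O}$ be the union of the open discs of radius $d$ about the $\xi^a_j$. On $\partial{\cal O}$, Lemma~\ref{weights} gives
$$\|Q(e\psi^T-U\Theta)Q\|\le C\varrho\,\theta d^{-1/2}=C\left(C_1^{-2}+C_1^{-1}\varrho\log N\right)^{1/2}\le\tfrac12 .$$
Since $Q(H_a-z)Q$ is unitary, $H_a-z+t(e\psi^T-U\Theta)$ is invertible on $\partial{\cal O}$ for all $t\in[0,1]$. By the argument principle, each component of ${\cal O}$ contains as many zeros of $\det F$ as points $\xi^a_j$.

By Lemma~\ref{interlace}, an interval of length less than $1$ contains at most three distinct $\xi^a_j$. As $d\to0$, each component has diameter at most $6d$. This matches $N-1$ eigenvalues. Exchanging the modules matches $N-1$ others, in a disjoint region.

It remains to find \eqref{fiedler}. On $\CC e\oplus e^\perp\oplus e^\perp$, the matrix \eqref{quot} reads
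$$\begin{pmatrix}z_*&u^T+e^TV&-v^T-e^TU\\u&PD_a&-PU\\-v&-PV&PD_b\end{pmatrix}.$$
Its lower right $2\times2$ block is $\diag(\alpha N,\beta N)+O(\sqrt N\log N)$. For real $z=z_*+O(1)$, subtracting $z$ and eliminating this block leaves
$$z_*-z-\frac{\|u\|^2+e^TVu}{(1-\beta)N}-\frac{\|v\|^2+e^TUv}{(1-\alpha)N}+O(N^{-1/2}\log N).$$
Lemma~\ref{chevet} with $t=N^{0.1}$ shows that $e^TVu$ and $e^TUv$ are $O(N^{0.6})$. By Lemma~\ref{typical}(a), the expression changes sign at a point $z$ for which $N+z$ is as in \eqref{fiedler}. Together with $0$, this accounts for all $2N$ eigenvalues. The last assertion follows from Lemma~\ref{interlace}, since there are $O(\sqrt N\log N)$ distinct degrees.
\end{proof}

\section{Estimates using determinants}\label{dets}

Norm bounds show where eigenvalues cannot be. To find their distribution inside the islands we estimate $\log|\det F(z)|$, using the next proposition. Its proof is in Appendix A.

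\begin{prop}\label{det}
Let $Z$ be an $m\times N$ matrix with independent subset rows. Let $M$ and $\Gamma$ be deterministic complex matrices of sizes $m\times m$ and $N\times m$.
\begin{enumerate}
\item[(a)] We have $\E\det(M-Z\Gamma)=\det M$ and
$$\E|\det(M-Z\Gamma)|^2\le\int_0^\infty e^{-q}\det(M^*M+q\Gamma^*\Gamma)\,dq\le Cm\max_{1\le q\le m}e^{-q}\det(M^*M+q\Gamma^*\Gamma).$$
\item[(b)] Suppose that $\sqrt N\le m<N$, that the subset sizes are within $\sqrt N\log N$ of $\alpha N$, and that $e^T\Gamma=0$. Suppose that, for a fixed $K$, $\|M\|\le N^K$ and the singular values of $\Gamma$ lie in $[N^{-K},N^K]$. Then for large $N$, with probability at least $1-m^{-0.4}$,
$$\log|\det(M-Z\Gamma)|^2=\max_{1\le q\le m}\left\{\log\det(M^*M+q\sigma_\alpha^2\Gamma^*\Gamma)-q\right\}+O(m^{0.7}).$$
\end{enumerate}
\end{prop}

We also use two facts from linear algebra.
\begin{enumerate}
\item[(L1)] Suppose a square matrix has a nonzero row ${\bf r}$. The modulus of its determinant is $\|{\bf r}\|$ times the modulus of the determinant of the other rows, restricted to $\ker{\bf r}$ in an orthonormal basis.
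\item[(L2)] Consider two positive definite matrices with spectra in $[N^{-C},N^C]$. Suppose that they differ by a matrix of bounded rank, or that one is a compression of the other of bounded codimension. By interlacing, their log-determinants differ by $O(\log N)$.
\end{enumerate}

\subsection{The local limit laws}

\begin{proof}[Proof of Theorem~\ref{local}]
We may assume $\varepsilon\le0.1$. In cases (i), (ii), (iii) respectively, define a length scale $s$ and a mass $\kappa$ by
$$(s,\kappa)=(r_k,\mu_k),\quad(1,\mu_k),\quad(r_k^2,\mu_kr_k^2).$$
Write $z=k+sw$, where $w$ ranges over a fixed disc, and put $w_i=(a_i-k)/s$. Let
$$h=\max(1,\varrho^2),\qquad R=hN^\varepsilon\le N^{1/2-\varepsilon},\qquad S=\{i:|a_i-k|\le R\},\qquad m=|S|,$$
and let $S'$ be the complement of $S$. By Lemma~\ref{typical}(a), $n_j=(1+o(1))\mu_k$ for $|j-k|\le R$. Therefore $\kappa\asymp h\sqrt N$ and $m\asymp\kappa N^\varepsilon$. In particular $m=o(N)$ and $m^{0.7}=o(\kappa)$.\\

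\noindent {\bf Step 1: eliminating the distant degrees.} Put $F_0=D_a-z-U\Theta$ and $\chi=(1-\beta)\one-\psi/\sqrt N$. Then $F=F_0-\one\chi^T$, and
\begin{equation}\label{border}
\det F=\det\begin{pmatrix}F_0&-\one\\-\chi^T&1\end{pmatrix}.
\end{equation}
By the bound on the column sums of $B$ and by \eqref{Theta}, all entries of $\chi$ are $1-\beta+o(1)$.

Let $G$ be diagonal, with entries $(a_i-z)^{-1}$ on $S'$ and $0$ on $S$. Put $Q=|G|^{1/2}$ and $g=\|G\one\|$. Then
$$\|Q\|^2\le C/R,\qquad\|Q\one\|^2=\|Q\|_\HS^2\le C\sqrt N\log N,\qquad N^{-C}\le g\le N^C.$$
The map $\Xi_0(y,y_0)=y+y_0G\one/g$ is an isometry from $\CC^S\oplus\CC$ into $\CC^N$. It depends only on the $a_i$ and $z$. From \eqref{QUQ},
\begin{equation}\label{far}
\|QU\Theta Q\|\le C\varrho\sqrt{\log N/R}=o(1),\qquad\|QU\Theta\Xi_0\|\le C\varrho\sqrt{\log N}.
\end{equation}
The first bound shows that the principal submatrix $F_0'$ of $F_0$ on $S'$ is invertible throughout the disc.

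Let $x=\Xi(y,y_0)$ be the vector that equals $y$ on $S$ and satisfies $(F_0x)_i=y_0/g$ for $i\in S'$. Then $x=\Xi_0(y,y_0)+GU\Theta x$. Solving by a Neumann series and using \eqref{far}, we get
\begin{equation}\label{Xi}
\Xi=\Xi_0+Q\Xi_1,\qquad\|\Xi_1\|\le C\varrho\sqrt{\log N},\qquad\|\Xi-\Xi_0\|=o(1).
\end{equation}
Eliminating $S'$ from \eqref{border} shows that $\det F/(g\det F_0')$ is the determinant of the map with $m+1$ rows
\begin{equation}\label{schur}
(y,y_0)\longmapsto\Big((D_S-z)y-\frac{y_0}{g}\one_S-U_S\Theta\,\Xi(y,y_0),\ \ \frac{y_0}{g}-\chi^T\Xi(y,y_0)\Big).
\end{equation}
Here $D_S=\diag(a_i)_{i\in S}$, and $U_S$ consists of the rows of $U$ indexed by $S$.

Call the last row ${\bf r}$. We have $|\chi^T\one_S|\ge cm$, while
$$|\chi^TQ\Xi_1(\one_S,0)|\le CN^{1/4}\varrho\sqrt m\log N=o(m).$$
Hence $1\le\|{\bf r}\|\le N^C$.

This step has used only the degrees, the matrix $B$, and the rows of $U$ in $S'$. We condition on these, so that $U_S$ still has independent subset rows.\\

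\noindent {\bf Step 2: the determinant at a fixed point.} Fix a nonreal $w$. By \eqref{Theta}, \eqref{Xi} and Lemma~\ref{typical}(b), applied to the range of $\Xi_0$,
$$\sigma_\alpha^2(\Theta\Xi)^*\Theta\Xi=\tau^2(I+o(1)),\qquad\tau^2=\frac{\sigma_\alpha^2\sigma_\beta^2}{N(\alpha-\beta)^2}=\frac{r_k^2}{\mu_k}.$$
Use (L1) to restrict \eqref{schur} to $\ker{\bf r}$, and apply Proposition~\ref{det}(b). Then use (L2) to remove both the restriction and the column $\one_S/g$. With probability tending to one,
$$\log\left|\frac{\det F}{\det F_0'}\right|^2=\max_{1\le q\le m}\left\{\sum_{i\in S}\log\left(|a_i-z|^2+(1+o(1))q\tau^2\right)-q\right\}+o(\kappa).$$

The measures $\kappa^{-1}\sum_{i\in S}\delta_{w_i}$ give uniformly bounded mass to unit intervals. They converge to a measure $\omega$, which in the three cases is $\delta_0$, counting measure on $\ZZ$, and Lebesgue measure on $\mathbb R$. Substitute $q\tau^2=s^2\eta$. Then $q/\kappa\to\eta/t$, with $t=1,r^2,1$ respectively. It follows that, in probability,
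\begin{equation}\label{Psi}
\frac1\kappa\log\left|\frac{\det F}{\det F_0'\,\det(D_S-z)}\right|^2\to\Psi(w)=\max_{\eta\ge0}\left\{\int\log\Big(1+\frac\eta{|w-y|^2}\Big)d\omega(y)-\frac\eta t\right\}.
\end{equation}
The limit commutes with the maximum because the integrals are $O(\sqrt\eta)$ for large $\eta$, uniformly in $N$.\\

\noindent {\bf Step 3: from determinants to eigenvalues.} Fix a large noninteger $K$. The function
$$f_N(w)=\frac{\det F}{\det F_0'\,\det(D_S-z)}\prod_{|w_i|<K}(w-w_i)$$
is holomorphic for $|w|<K$, and its zeros there are the rescaled eigenvalues. Apply Proposition~\ref{det}(a), with (L1), (L2) and the uniform bound $\|\Theta\Xi\|\le C\tau$. This gives $\E|f_N(w)|^2\le e^{C\kappa}$ for $|w|\le K-1$, under our conditioning. By the mean value inequality, the subharmonic functions $\kappa^{-1}\log|f_N|^2$ are then bounded above by a constant on $|w|\le K-2$, with probability tending to one.

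By \eqref{Psi} and Fubini's theorem, these functions converge in planar measure, in probability. Subharmonic functions that are uniformly bounded above, and converge in measure to a finite limit, converge in $L^1_{\rm loc}$~\cite[Theorem 4.1.9]{H}. Apply this along almost surely convergent subsequences, and take distributional Laplacians. The rescaled counting measures converge to $\omega+\frac1{4\pi}\nabla^2\Psi$.\\

\noindent {\bf Step 4: identifying the limit.} In case (i), $\Psi(w)+\log|w|^2$ equals $|w|^2-1$ inside the unit disc and $\log|w|^2$ outside. This gives the uniform law.

In case (iii), with $y=|\im w|$, the integral in \eqref{Psi} is $2\pi(\sqrt{y^2+\eta}-y)$. Hence $\Psi=(\pi-y)_+^2$. The singular part of $\frac1{4\pi}\nabla^2\Psi$ cancels $\omega$, and leaves density $1/(2\pi)$ on the strip.

In case (ii), the maximizer is the $\eta$ used to define $\nu_r$, extended by zero outside $\Omega_r$. It is locally Lipschitz, by the implicit function theorem. The function $\tilde\Psi=\Psi+\log|\sin\pi w|^2$ satisfies $\partial_w\tilde\Psi=\sum_j(\bar w-j)p_j$, with the sum taken symmetrically. This is locally Lipschitz, so the limit measure $\frac1\pi\partial_{\bar w}\partial_w\tilde\Psi$ has a density. The density vanishes off $\overline{\Omega}_r$. On $\Omega_r$ we have $\partial_{\bar w}\eta=-\sum_j(w-j)p_j^2/\sum_jp_j^2$, which yields \eqref{density}.

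Finally, $\sum_j|w-j|^{-2}$ decreases to zero in $|\im w|$, and equals $\pi^2/\sin^2\pi w$ for real $w$. The support of $\nu_r$ is therefore a union of vertical segments, centered at the real points where $|\sin\pi w|\le\pi r$. This proves the claim about its components.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{threshold}]
By passing to subsequences, it suffices to treat the three cases below. Theorem~\ref{local} applies to every sequence $k(N)$, so its conclusions are uniform over bounded ranges of $x_k$.\\

\noindent {\bf Case 1: $\varrho\to0$.} Sum the counts given by Theorem~\ref{local}(i) over $|x_k|\le K$ in both modules, and let $K\to\infty$. With probability tending to one, all but $o(N)$ eigenvalues are within $o(1)$ of $\ZZ$. Every eigenvalue satisfies $\dist(\lambda,\ZZ)\le\frac32+(|\im\lambda|-1)_+$. By conjugation symmetry, it remains to show that $\sum_\lambda(\im\lambda-1)_+=o(N)$ in probability.

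Consider the square $|\re z-\alpha N|\le N^{0.6}$, $1\le\im z\le1+2N^{0.6}$, with center $z_0$. Put $M=H_a-z+e\psi^T$. Use the first two bounds of Lemma~\ref{weights} with $d=1$; they do not involve $U$. By the Sherman--Morrison formula, $M$ is invertible on the square, and $M^{-1}-(H_a-z)^{-1}$ has rank at most one and norm $o(1)$. Hence
$$\|M^{-1}\|_\HS^2\le C\sqrt N,\qquad\|\Theta M^{-1}\|_\HS^2\le C\varrho^2.$$
Let $f=\det F/\det M=\det(I-U\Theta M^{-1})$. Given $B$ and the degrees, Proposition~\ref{det}(a) yields $\E f=1$ and $\E|f|^2\le\int_0^\infty e^{-q+C\varrho^2q}dq$. Thus $\E|f-1|^2\le C\varrho^2$ throughout the square.

Let ${\cal G}$ be the Green function of the square with pole $z_0$. By the Poisson--Jensen formula, the sum of ${\cal G}$ over the zeros of $f$ equals a boundary average of $\log|f|$, minus $\log|f(z_0)|$. Since $\log|f|\le|f-1|$, this sum tends to zero in probability. By scaling and Hopf's lemma, ${\cal G}(z)\ge c(\im z-1)N^{-0.6}$ near the midpoint of the bottom side. By Lemma~\ref{reduce}, the eigenvalues near $N+\alpha N$ therefore contribute $o(N^{0.6})$ to $\sum_\lambda(\im\lambda-1)_+$. The same holds for the other module, so $\mathfrak d\to0$.\\

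\noindent {\bf Case 2: $\varrho$ has a limit in $(0,\infty]$, and $|\alpha-\beta|\ge N^{-0.49}$.} Let $h=\max(1,\varrho^2)$. For $|x_k|\le1$ we have $r_k\asymp\varrho$. By Theorem~\ref{local}(ii) or (iii), the region
$$|\re\lambda-N-k|\le h,\qquad|\im\lambda|\ge ch$$
contains at least $ch\sqrt N$ eigenvalues, with probability tending to one uniformly in $k$. There are at least $c\sqrt N$ such $k$, and each eigenvalue lies in $O(h)$ of the regions. So at least $cN$ eigenvalues have $|\im\lambda|\ge ch$. Thus $\mathfrak d\ge ch$ with probability tending to one.\\

\noindent {\bf Case 3: $|\alpha-\beta|<N^{-0.49}$.} We show that $\mathfrak d\ge cN^{0.45}$ with probability tending to one. Put $T=N^{0.66}$. For $z=\alpha N+x+\mathrm i$ with $x\in[-T,T]$, let
$$\ell(x)=\log\frac{|\det(L-N-z)|}{\prod_i|a_i-z||b_i-z|}=\log\left|\frac{\det F(z)}{\det(D_a-z)}\right|+O(\log N).$$
The second equality uses Lemma~\ref{reduce} and the interlacing of $\tilde D_b$ with $D_b$.

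A square matrix with independent, identically distributed, standardized subgaussian entries has $\PP(s_{\min}\le tN^{-1/2})\le Ct+e^{-cN}$~\cite{RV}. Our conditioning costs a factor $O(N)$, so we may assume $s_{\min}(W)\ge N^{-4}$. Condition on such a $B$ and on the degrees.

The kernel of $\Theta$ is spanned by a real unit vector $n$, parallel to $W^{-1}e$. By \eqref{F}, $\im(Fn)=-n$. Choose $i_0$ with $|n_{i_0}|\ge N^{-1/2}$, and condition on the row ${\bf r}$ of $F$ with that index. Then $|{\bf r}n|\ge N^{-1/2}$ and $\|{\bf r}\|\le N^C$. Unit vectors in $\ker{\bf r}$ are thus at distance at least $N^{-C}$ from $\CC n$. Consequently the singular values of $\Theta$ on $\ker{\bf r}$ lie in $[N^{-C},N^C]$.

Apply (L1), Proposition~\ref{det}(b) with $m=N-1$, and (L2). With $G=(D_a-z)^{-1}$, and with conditional probability at least $1-2N^{-0.4}$,
\begin{equation}\label{lower}
2\ell(x)\ge\max_{1\le q\le N-1}\left\{\log\det(I+q\sigma_\alpha^2G^*\Theta^*\Theta G)-q\right\}-CN^{0.7}.
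\end{equation}
Taking $q=1$ gives $\ell(x)\ge-CN^{0.7}$.

For $|x|\le\sqrt N$ we can do better. The set $S=\{i:|a_i-\re z|\le N^{0.45}\}$ has size of order $N^{0.95}$. Since $\|\tilde D_b-z\|\le2N^{0.51}$, Lemma~\ref{typical}(b) shows that the principal submatrix of $G^*\Theta^*\Theta G$ on $S$ is at least $cN^{-0.92}I$. Take $q=N^{0.94}$, and bound the determinant in \eqref{lower} below by its principal minor on $S$. This gives $\ell(x)\ge cN^{0.95}$.

By Markov's inequality, the set of $x$ where \eqref{lower} fails has measure at most $N^{0.31}$, with probability tending to one. For any $w\in\CC$, the integral of $\log|x-w|$ over a bounded measurable set of reals is at least $-2$. So the exceptional set contributes at least $-CN^{1.31}\log N$ to $\int\ell$. Altogether,
$$\int_{-T}^T\ell(x)\,dx\ge cN^{1.45}.$$
On the other hand, for $|w|\le T/2$, direct integration gives
$$\int_{-T}^T\log|x-w|\,dx=2T\log T-2T+\pi|\im w|+O(|w|^2/T).$$
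By Lemma~\ref{reduce}, all but two of the linear factors in $\ell$ have this form with $|w|\le CN^{0.51}$. The other two contribute $O(T\log N)$. Hence $\int_{-T}^T\ell\le\pi\sum_\lambda|\im\lambda|+O(N^{1.36})$, and $\mathfrak d\ge cN^{0.45}$.
\end{proof}

\section{Discussion}\label{disc}

\subsection{Comparison with other random matrix limits}

Formula \eqref{density} has the form of the known density for a circular matrix deformed by a normal one; see~\cite{Kh} and~\cite[Theorem 1.4]{BCC}. In those works the deformation has a probability distribution, and the formula describes the global spectrum. Here its place is taken by counting measure on $\ZZ$, and the formula describes windows containing a fraction of order $N^{-1/2}$ of the eigenvalues. This scale becomes visible because all random edges join nodes of very different degrees.

We have not treated random edges inside the modules, or densities tending to $0$ or $1$. For $|\alpha-\beta|\le N^{-1/2+o(1)}$ we prove that $\mathfrak d$ diverges, but we do not identify a limit law. Theorem~\ref{local} counts eigenvalues to leading order, so it allows a few of them between the islands. Indeed, Lemma~\ref{interlace} and Theorem~\ref{match} attach one eigenvalue to each gap between consecutive degrees. The conjectures of~\cite{R} on the adjacency matrix are not addressed here.

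\subsection{Significance for robustness under rewiring}

For distinct limiting densities, the results separate the roles of density, degree and edge placement. The densities alone fix the slowest nonzero consensus rate \eqref{fiedler}, up to a vanishing error. The in-degrees fix all the other eigenvalues, up to $O(N^{-1/4})$. The choice of which nodes supply each node's inputs typically matters only below that scale.

The ripples in the bulk follow from this. A bulk eigenvalue tracks an order statistic of the degrees, which is an integer with fluctuations of order one. Its variance therefore depends on the position of its center relative to the integers. For $\alpha=p=1/2$, formula \eqref{amp} gives a difference of about $0.08$ between the half-integer and integer positions, however large the network. These are statements about eigenvalues, and they do not by themselves determine the nonlinear dynamics studied in~\cite{RVF}.

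\begin{thebibliography}{99}
\small
\bibitem{BCC} C. Bordenave, P. Caputo, D. Chafa\"i. Spectrum of Markov generators on sparse random graphs. \emph{Comm. Pure Appl. Math.} 67 (2014). arXiv:1202.0644.
\bibitem{BCG} C. Bordenave, D. Chafa\"i, D. Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{BDJ} W. Bryc, A. Dembo, T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.} 34 (2006).
\bibitem{CLO} A. Campbell, K. Luh, S. O'Rourke. Universality for the extreme eigenvalues of Laplacian random matrices. arXiv:2610.09076.
\bibitem{CS} S. Coste, L. Stephan. A simpler spectral approach for clustering in directed networks. arXiv:2102.03188.
\bibitem{Er} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51 (1945).
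\bibitem{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II. Wiley, 1971.
\bibitem{Gr} J. Grela. Diffusion method in random matrix theory. \emph{J. Phys. A} 49 (2016).
\bibitem{HP} R. S. Hazra, G. Passuello. Spectrum of directed inhomogeneous random graphs. arXiv:2607.08696.
\bibitem{H} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{HL} J. Huang, B. Landon. Spectral statistics of sparse Erd\H{o}s--R\'enyi graph Laplacians. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020).
\bibitem{JP} K. Joag-Dev, F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983).
\bibitem{Kh} B. Khoruzhenko. Large-$N$ eigenvalue distribution of randomly perturbed asymmetric matrices. \emph{J. Phys. A} 29 (1996).
\bibitem{KR} T. Kr\"uger, D. Renfrew. Planar Novikov--Shubin invariant for adjacency matrices of structured directed dense random graphs. arXiv:2411.10311.
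\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LZ} D.-Z. Liu, L. Zhang. Phase transition of eigenvalues in deformed Ginibre ensembles. arXiv:2204.13171.
\bibitem{NM} I. Neri, F. L. Metz. Eigenvalue outliers of non-Hermitian random matrices with a local tree structure. arXiv:1611.07993.
\bibitem{R} A. R\u{a}dulescu. Neural network spectral robustness under perturbations of the underlying graph. arXiv:1304.5232.
\bibitem{RVF} A. R\u{a}dulescu, S. Verduzco-Flores. Nonlinear network dynamics under perturbations of the underlying graph. arXiv:1406.5096.
\bibitem{RV} M. Rudelson, R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218 (2008).
\bibitem{Ta} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81 (1995).
\bibitem{TV} T. Tao, V. Vu, with an appendix by M. Krishnapur. Random matrices: universality of ESDs and the circular law. \emph{Ann. Probab.} 38 (2010).
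\bibitem{V} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\end{thebibliography}

\section*{Appendix A: Determinants with independent subset rows}

We prove Proposition~\ref{det}. The use of distances between rows follows Tao and Vu~\cite{TV}, and the treatment of almost constant vectors adapts an idea of Rudelson and Vershynin~\cite{RV}. Second moments of characteristic polynomials were used to locate eigenvalues in~\cite{BCG}.\\

\noindent {\bf Gaussian moments and part (a).} Let $G$ be an $m\times m$ standard complex Gaussian matrix, and put $\Pi(q)=\det(M^*M+q)$. Grela's duality formula (\cite{Gr}; see \cite[Corollary 2.5]{LZ}) states that $\E|\det(M-G)|^{2n}=\E\prod_{j\le n}\Pi(q_j)$. Here the $q_j$ are the squared singular values of an $n\times n$ standard complex Gaussian matrix. Thus
\begin{align*}
\E|\det(M-G)|^2&=\int_0^\infty e^{-q}\Pi(q)\,dq,\\
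\E|\det(M-G)|^4&=\frac12\int_0^\infty\!\!\int_0^\infty(q_1-q_2)^2e^{-q_1-q_2}\Pi(q_1)\Pi(q_2)\,dq_1dq_2.
\end{align*}
Any polynomial $\Pi$ of degree at most $m$ with nonnegative coefficients is nondecreasing on $q>0$, and satisfies $q\Pi'\le m\Pi$. Consequently
\begin{equation}\label{laplace}
\max_{1\le q\le m}e^{-q}\Pi(q)\le\int_0^\infty e^{-q}\Pi(q)\,dq\le Cm\max_{1\le q\le m}e^{-q}\Pi(q).
\end{equation}

The function $\det(M-Z\Gamma)$ is affine in each row of $Z$, which gives its mean. A subset row is centered and has covariance at most $I$. Replacing it by a standard complex Gaussian row can therefore only increase the second moment. After all rows are replaced, $Z\Gamma$ has the law of $G(\Gamma^*\Gamma)^{1/2}$. Part (a) follows by factoring out $(\Gamma^*\Gamma)^{1/2}$, and by continuity if this matrix is singular.\\

\noindent {\bf Part (b) for Gaussian rows.} Since $\int q^2e^{-q}\Pi\le(m+2)^2\int e^{-q}\Pi$, the fourth moment above is at most $(m+2)^2$ times the square of the second. By the Paley--Zygmund inequality, $|\det(M-G)|^2$ exceeds half its mean with probability at least $c/m^2$.

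Given all rows but one, $\log|\det(M-G)|$ is a constant plus $\log|b+g|$, where $b\in\CC$ and $g$ is a standard complex Gaussian. After centering, this variable is subexponential, uniformly in $b$. By Bernstein's inequality for martingales, $\log|\det(M-G)|$ is within $m^{0.6}$ of its mean, except with probability $2e^{-cm^{0.2}}$. Together with the previous paragraph and Jensen's inequality, this shows that, with overwhelming probability,
\begin{equation}\label{gauss}
\log|\det(M-G)|^2=\log\E|\det(M-G)|^2+O(m^{0.6}).
\end{equation}

\noindent {\bf Replacing most rows.} Multiplying on the right by $(\Gamma^*\Gamma)^{-1/2}$ and enlarging $K\ge1$, we may assume that $\Gamma$ is an isometry. By \eqref{laplace} and \eqref{gauss}, it suffices to show that the log-moduli of $\det(M-Z\Gamma)$ and $\det(M-\sigma_\alpha G)$ differ by $O(m^{0.7})$.

Let $E$ be a fixed orthogonal projection of rank $l$. The norm $\|(M_i-Z_i\Gamma)E\|$ is a convex $1$-Lipschitz function of $Z_i$. The row $Z_i$ is a vector of independent centered Bernoulli variables, conditioned on an event of probability at least $c/\sqrt N$. These variables have variance $\sigma_i^2=\sigma_\alpha^2+O(N^{-1/2}\log N)$. By Talagrand's inequality~\cite{Ta}, a convex $1$-Lipschitz function of independent bounded variables has subgaussian deviations of order one. Hence, with overwhelming probability,
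\begin{equation}\label{distance}
\|(M_i-Z_i\Gamma)E\|=\left(\|M_iE\|^2+\sigma_i^2l\right)^{1/2}+O(\log N).
\end{equation}
The same holds for the row $M_i-\sigma_\alpha G_i$, with $\sigma_\alpha$ in place of $\sigma_i$.

Let $l_0=\lceil m^{2/3}\rceil$, and replace the first $m-l_0$ rows by Gaussian rows, one at a time. The volume spanned by these rows is the volume of the unchanged ones, times the distance of the changing row from their span. This span has codimension greater than $l_0$. By \eqref{distance}, each replacement multiplies the volume by $1+O(m^{-1/3}\log N)$. The total change in its logarithm is $O(m^{2/3}\log N)$.\\

\noindent {\bf The last rows.} It remains to show, in both matrices, that each of the last $l_0$ rows has distance between $N^{-C}$ and $N^C$ from the span of the preceding rows. These rows then contribute $O(l_0\log N)$. The upper bound is clear, and the lower bound for Gaussian rows follows from their bounded density. For subset rows, \eqref{distance} covers all but the last $\log^3N$.

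Put $\delta=N^{-K-5}$ and $m_0=\lfloor m^{0.9}\rfloor$. Call a unit vector $n\in\CC^m$ \emph{flat} if all but $m_0$ coordinates of $\Gamma n$ lie in one disc of radius $\delta$. The flat vectors have a $C\delta\sqrt N$-net of size $e^{Cm_0\log N}=e^{o(m)}$.

For a fixed unit vector $n$, the variable $Z_i\Gamma n$ is centered. Its variance is at least $c$, because $\Gamma n$ is a unit vector with zero sum. Its fourth moment is at most $C$, by Lemma~\ref{chevet}. The Paley--Zygmund inequality gives $\PP(|(M_i-Z_i\Gamma)n|\ge c)\ge c$. The rows have norm at most $2N^K$. A union bound over the net now shows that, except with probability $e^{-cm}$, no flat vector is annihilated by all of the first $\lfloor m/2\rfloor$ rows.

For one of the last rows $i$, choose a unit vector $n$ annihilated by the preceding rows. We may assume it is not flat. With $y=\Gamma n$, take a maximal family of disjoint pairs $\{j,j'\}$ such that $|y_j-y_{j'}|>\delta$. The unpaired coordinates lie in a disc of radius $\delta$, so there are at least $m_0/2$ pairs.

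With overwhelming probability, the subset defining $Z_i$ contains exactly one element from at least $cm_0$ of these pairs. Condition on which pairs these are, and on the subset outside them. The choices within the pairs are then independent fair coin flips. By Erd\H{o}s's lemma~\cite{Er}, a sum of $l$ independent signs with real coefficients of modulus at least $1$ falls in a given unit interval with probability $O(l^{-1/2})$. Applying it to real or imaginary parts, we obtain
$$\PP\left(|(M_i-Z_i\Gamma)n|\le\delta/8\right)\le Cm_0^{-1/2}.$$
The distance of row $i$ from the preceding rows is at least $|(M_i-Z_i\Gamma)n|$. The total probability of failure is $O(m^{-0.45}\log^3N)$, which is less than $m^{-0.4}$ for large $N$. \hfill$\Box$

\section*{Appendix B: Order statistics of the degrees}

We prove Corollary~\ref{ripple}. By Theorem~\ref{match}, $\re\lambda=N+\xi^a_j+O(N^{-1/4})$ with overwhelming probability, and $|\lambda|\le4N$ always. It therefore suffices to study $\xi^a_j\in[a_{(j)},a_{(j+1)}]$. Let $C_k=\#\{i:a_i\le k\}$, so that $a_{(j)}\le k$ exactly when $C_k\ge j$.

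The $a_i$ are independent copies of a binomial variable $a\sim{\rm Bin}(N,\alpha)$, conditioned on their sum. Suppose $k-c_N$ is bounded, and put $p_k=\PP(a\le k)$ and $y=(k+\frac12-\alpha N)/(\sigma_\alpha\sqrt N)$. The lattice Edgeworth expansion~\cite[XVI.4]{Fe} gives
$$p_k=\Phi(y)+\frac{(1-2\alpha)(1-y^2)\varphi(y)}{6\sigma_\alpha\sqrt N}+o(N^{-1/2})=\frac jN+\frac{\varphi(x)(k+\frac12-c_N)}{\sigma_\alpha\sqrt N}+o(N^{-1/2}).$$
Define
$$\phi(t,\theta)=\E\exp\left(\mathrm it\,\frac{1_{a\le k}-p_k}{\sqrt N}+\mathrm i\theta\,\frac{a-\alpha N}{\sigma_\alpha N}\right).$$
By Fourier inversion, the characteristic function of $(C_k-Np_k)/\sqrt N$ is
$$\int\phi(t,\theta)^Nd\theta\ \Big/\int\phi(0,\theta)^Nd\theta,$$
with both integrals over $|\theta|\le\pi\sigma_\alpha N$.

For fixed $t$ and $\theta$, we have $\phi^N=\exp(-\frac12[p(1-p)t^2-2\varphi(x)t\theta+\theta^2])+o(1)$. For $|\theta|\le c\sqrt N$, Taylor's formula gives $|\phi|^N\le C_te^{-\theta^2/4}$. For larger $\theta$, we have $|\phi(t,\theta)|\le|\phi(0,\theta)|+|t|/\sqrt N\le1-c'$. By dominated convergence, $(C_k-Np_k)/\sqrt N$ is asymptotically normal, with variance $p(1-p)-\varphi(x)^2$. This is positive by the Cauchy--Schwarz inequality. Hence
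$$\PP(a_{(j)}\le k)=\Phi\left(\frac{k+\frac12-c_N}{s}\right)+o(1),$$
and the same formula holds for $a_{(j+1)}$. So $\xi^a_j=a_{(j)}$ with probability tending to one, and its law approaches that of the rounded normal variable.

To pass to variances, we need a tail bound. The $a_i$ are multivariate hypergeometric, hence negatively associated~\cite{JP}, so Hoeffding's inequality applies to $C_k$ for every $k$. The Berry--Esseen bound for the hypergeometric law gives
$$\operatorname{sgn}(k-c_N)\,(\E C_k-j)\ge c\sqrt N\min(|k-c_N|,\sqrt N)-C\sqrt N.$$
Therefore $\PP(|\xi^a_j-c_N|>t)\le Ce^{-c\min(t^2,N)}$. Since $0\le\xi^a_j\le N$, the variables $(\xi^a_j-c_N)^2$ are uniformly integrable. This proves $\Var(\re\lambda)={\cal V}(c_N)+o(1)$.

Finally, the integer nearest to $y$ is $y+\epsilon(y)$, where
$$\epsilon(y)=\sum_{n\ge1}\frac{(-1)^n\sin2\pi ny}{\pi n},\qquad\epsilon(y)^2=\frac1{12}+\sum_{n\ge1}\frac{(-1)^n\cos2\pi ny}{\pi^2n^2}.$$
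For $c\in\{0,\frac12\}$, the rounding error has mean zero by symmetry. Gaussian integration then gives
$${\cal V}(c)=s^2+\frac1{12}+\sum_{n\ge1}(-1)^n\left(4s^2+\frac1{\pi^2n^2}\right)e^{-2\pi^2n^2s^2}\cos2\pi nc ,$$
and \eqref{amp} follows. \hfill$\Box$

\end{document}
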